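# An Optimal Approximation Ratio for Batched Reconnaissance with Unit Costs and Independent Responses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Max-Crawling, an attacker sends $K$ friend requests in batches and learns part of a social network after each batch. Li, Smith and Thai showed that their greedy algorithm P$_M$-AReST earns a fraction $1-e^{-(1-1/e)}\approx0.468$ of the best batch strategy, with or without retries, and that $1-1/e+\epsilon$ is NP-hard. They reach $1-1/e$ only by solving an NP-hard problem in every round.**

**We close this gap for unit costs, independent responses, and acceptance probabilities that do not rise on retry. A deterministic polynomial-time algorithm earns a fraction $1-(1-1/K)^K>1-1/e$ of the best *sequential* strategy with the same retry limit. This holds for equal batches with retries and for arbitrary batch sizes without them. Without retries, we also show that unlimited computation cannot improve this comparison beyond $1-1/e+o(1)$ as batches grow, however many there are. For equal batches without retries, we place the ratio of P$_M$-AReST itself between $0.609$ and $0.632$, strictly below $1-1/e$. With arbitrary costs and an equal cost budget for each batch, we obtain $5/9-\epsilon$ of the best batch strategy.**

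***Index Terms*—Adaptive Approximation Algorithms; Batching; Adaptivity Gap; LP Rounding; Reconnaissance Attacks.**

## I. Introduction

The exposure of an online social network to reconnaissance can be measured by the information that a fake account collects with a limited number of friend requests. Answers take time, so a realistic attacker sends requests in batches and later returns to users who declined. Li, Smith and Thai [1] formalized this as the Max-Crawling problem.

Their main guarantee, $1-e^{-(1-1/e)}$, pays twice: once for choosing each batch approximately, and once for choosing the batches one after another. Their bound against sequential attackers, $1-e^{-(1-1/e)^2}\approx0.329$, pays a third time. Their hardness result accounts for only one of these losses. *Does batching have to cost anything in the approximation ratio?*

We show that it does not. We never try to approximate the best single batch. Instead, we solve a linear relaxation of the whole remaining attack, scale its solution down to the size of one batch, and round it. A batch of $k$ requests then closes a fraction $1-(1-1/K)^k$ of the remaining gap, which is exactly what $k$ sequential greedy steps guarantee.

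Throughout, responses are independent, and a user's acceptance probability depends only on the attempt number and does not increase with it. Costs are unit except in the last item. We write $OPT_M$ and $OPT_S$ for the optimal batch and sequential values under a common retry limit. We prove the following.

- Our algorithm, LP-AReST, is deterministic, runs in polynomial time, and earns $(1-(1-1/K)^K)\,OPT_S$. It covers equal batches with retries and arbitrary batch sizes without retries (Theorem 2, the main result).
- Without retries, the worst case of $OPT_M/OPT_S$ at average batch size $\bar k$ is $1-1/e+O(\bar k^{-1/4}\log\bar k)$, uniformly in the number of batches (Theorems 1 and 2).
- With equal batches, the unmodified P$_M$-AReST earns $\frac{39}{64}OPT_M$ without retries and $\frac59OPT_M$ with them. It earns $\frac12OPT_S$ wherever Theorem 2 applies (Theorem 3). It can fall below $(1-1/e)\,OPT_M$, so the optimal ratio needs a different algorithm (Theorem 4).
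- With arbitrary costs and an equal cost budget for each batch, $(\frac59-\epsilon)\,OPT_M$ is attainable in polynomial time (Theorem 5).

**Related Work.** The analysis in [1] rests on adaptive submodularity [2], whose batch version was studied by Chen and Krause [3]. The constant $1-e^{-(1-1/e)}$ also appears in multi-round influence maximization [4]. Esfandiari *et al.* [5] obtain $1-1/e-\epsilon$ in polylogarithmically many rounds, but their algorithm chooses the batch sizes itself. In our problem the sizes are prescribed, and there may be only two or three rounds.

The closest result is due to Asadpour and Nazerzadeh [6]. For items with independent states, they give a randomized non-adaptive $(1-1/e-\epsilon)$-approximation to the sequential optimum. They also show that $1-1/e$ is tight for one batch. Their algorithm applies to directed Max-Crawling without retries. In that special case, Theorem 2 only removes the $\epsilon$ and the randomness and sharpens the bound for finite $K$. With retries their theorem does not apply, because all attempts on a user share the same hidden edges. In fact, non-adaptive strategies cannot guarantee $1-1/e$ there (Section IV-A). For retries with a prescribed number of batches, we know of no earlier constant better than that of [1].

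For a single greedy batch and independent items, D'Angelo *et al.* [7] proved the ratio $\frac12(1-e^{-2})\approx0.432$ against the sequential optimum. Their result covers general submodular functions. Lemma 6 borrows their idea of paying for a second copy of the selected items, and gains by deducting those copies from the optimum's budget.

Several other tools are standard. Expected selection counts serve as LP variables in [6], [8]. Taking a short step toward a fractional optimum is the idea behind continuous greedy [9]. Our rounding is a variant of pipage rounding [10] and pivotal sampling [11].

**Organization.** Section II gives the model and the limits on batch strategies. Section III describes LP-AReST, Section IV proves the guarantees, and Section V concludes.

## II. Problem Setting and Inapproximability

### A. Network and Attacker Models

The network is a directed or undirected graph $G=(V,E)$. Edge $e$ is present with probability $p_e$. Each user may be asked at most $r$ times, and the $l$-th request to $u$ is accepted with probability $q_l(u)$, where
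$$q_1(u)\ge q_2(u)\ge\dots\ge q_r(u).$$
All edges and answers are independent, and a *realization* fixes all of them. A user who accepts becomes a friend, reveals all outgoing edges (all incident edges if $G$ is undirected), and is not asked again.

The attacker gains $B_f(v)$ for each friend $v$. It gains $B_{fof}(v)$ for each non-friend $v$ reached by a present edge from a friend, and $B_i(e)$ for each revealed present edge $e$. These benefits are nonnegative, and $B_{fof}\le B_f$. We write $f(\pi)$ for the expected benefit of a strategy $\pi$. Randomization does not increase the optimum, so we consider deterministic strategies.

The case $r=1$ is the setting of [1, Theorem 2]. Retries whose acceptance probabilities are drawn afresh and unseen from a fixed distribution, as we read [1, Theorem 4], correspond to $q_l(u)$ constant in $l$. We do not treat acceptance probabilities that grow with the number of mutual friends.

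**Definition 1** (Max-Crawling). *A schedule is a list of positive integers $k_1,\dots,k_m$ with sum $K$. In round $i$, a batch strategy asks at most $k_i$ distinct users and then observes the results. The goal is to maximize $f(\pi)$, and $OPT_M$ denotes the maximum. $OPT_S\ge OPT_M$ is the maximum over strategies that send at most $K$ requests one at a time, at most $r$ to each user.*

We call the schedule *admissible* if $rk_i\le K$ for all $i$. Every schedule is admissible when $r=1$. For equal batches the condition reads $r\le m$. This places no restriction on a batch strategy, which can ask a user only once per round.

### B. Preliminaries

We express the benefit through weighted *tokens* that users *hold*.

- The *friend token* of $v$ has weight $B_f(v)-B_{fof}(v)$ and is held by $v$.
- The *contact token* of $v$ has weight $B_{fof}(v)$. It is held by $v$ and by every $u$ for which $(u,v)$ is present.
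- The *edge token* of $e$ has weight $p_eB_i(e)$ and is held by the users whose acceptance reveals $e$.

A token is *collected* when one of its holders becomes a friend. The first two kinds give the user benefits exactly. Whether $e$ is ever revealed is independent of whether it is present, since a run does not depend on $e$ until it reveals it. Hence $f(\pi)$ is the expected weight collected.

Let $w_j$ be the weight of token $j$, and let $b_{uj}$ be the prior probability that $u$ holds it. For the partial realization $\omega$ observed so far, we define:

- $W(\omega)$, the weight collected, and $J$, the set of uncollected tokens;
- $n_u$, the number of requests sent to $u$, and $U$, the set of non-friends with $n_u<r$;
- $a_{uj}=q_{n_u+1}(u)\,b_{uj}$ for $u\in U$ and $j\in J$. We call $a_u=(a_{uj})_{j\in J}$ the *row* of $u$.

For $S,Q\subseteq U$, put
$$\rho_j(S)=\prod_{u\in S}(1-a_{uj}),\qquad g_Q(S)=\sum_{j\in J}w_j\,\rho_j(Q)\,\bigl(1-\rho_j(S)\bigr),\qquad g=g_\emptyset .$$

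If the contact token of $v$ is in $J$ and $u\in U$, then neither $u$ nor $v$ is a friend, so $(u,v)$ is unrevealed. Therefore $g(S)$ is exactly the conditional expected gain of sending the batch $S$. Each $g_Q$ is monotone and submodular. When $S\cap Q=\emptyset$, we have $g_Q(S)=g(Q\cup S)-g(Q)$.

We freely add *dummy* users with zero rows to $U$. Requests to them are not sent.

In our examples $B_i=0$. A *target of weight $w$* is a user who never accepts and has $B_f=B_{fof}=w$. All other users have zero benefit. A user *covers* a target if it has an edge of probability 1 to it.

### C. Inapproximability

Unless $P=NP$, no polynomial-time algorithm approximates $OPT_M$ within $1-1/e+\epsilon$ [1, Theorem 1], [12]. Against $OPT_S$ the same barrier holds unconditionally. A large constant batch size is enough, even when the number of rounds is linear in $K$.

**Theorem 1.** *Let $r=1$, fix any schedule, and put $\bar k=K/m$ and $\eta=\bar k^{-1/4}$. There is a finite instance with*
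$$OPT_S\ge1-2\eta,\qquad OPT_M\le1-1/e+\bigl(4+\ln(\bar k+1)\bigr)\eta .$$

*Proof.* Set $L=\lceil\eta^2K\rceil$, $q=L/K$ and $N=(1+\eta)L$. Then $q\le\min(1,2\eta^2)$, $L\ge\eta^{-2}$ and $m\le\eta^2L$.

Take the complete $K$-ary tree of depth $L$. Its non-root nodes are users who accept with probability $q$. To define the targets, mark each non-root node $v$ independently with probability $\beta_v=1/(N-d(v)+1)$, where $d(v)$ is its depth. Let $X$ be the set of marked nodes with no marked proper ancestor. For each possible value of $X$, create a target covered by exactly the nodes of that set, with weight equal to its probability. A friend set $A$ then has benefit $\Pr[X\cap A\ne\emptyset]$.

Write $u\preceq v$ if $u$ is $v$ or a non-root ancestor of $v$. By telescoping,
$$\prod_{u\preceq v}(1-\beta_u)=\frac{N-d(v)}N,\qquad \Pr[v\in X]=\frac1N. \tag{1}$$

*Sequential value.* Starting at the root, ask children of the current node until one accepts, and then move to that child. The friends form a path of length $\min(L,Z)$, where $Z\sim\mathrm{Bin}(K,q)$ has mean $L$ and variance at most $L$. The events $v\in X$ are disjoint along a path. Hence
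$$OPT_S\ge\frac{L-\sqrt L}N\ge\frac{1-\eta}{1+\eta}\ge1-2\eta .$$

*Benefit of a fixed set.* Let $h$ be the largest number of nodes of $A$ on a root-to-leaf path. Let $e^{-H_v}$ be the probability that $X$ avoids $A$ within the subtree of $v$, given that no proper ancestor of $v$ is marked. Let $\Sigma_v$ be the sum of $H$ over the children of $v$.

If $v\notin A$, then $e^{-H_v}=\beta_v+(1-\beta_v)e^{-\Sigma_v}$, so convexity gives $H_v\le(1-\beta_v)\Sigma_v$. If $v\in A$, then
$$H_v=-\ln(1-\beta_v)+\Sigma_v\le\frac1{N-d(v)}+\Sigma_v .$$
Unrolling these bounds and using (1),
$$\Sigma_{\rm root}\le\sum_{v\in A}\frac{\prod_{u\preceq v,\,u\notin A}(1-\beta_u)}{N-d(v)}=\frac1N\sum_{v\in A}\ \prod_{u\preceq v,\,u\in A}\frac1{1-\beta_u}\le\frac{|A|}N\,e^{h/(\eta L)} .$$
The last step uses $1/(1-\beta_u)\le1+1/(\eta L)$. For $y\ge0$, the derivative of $1-\exp(-ye^t)$ in $t$ is at most 1. So the benefit of $A$ satisfies
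$$1-e^{-\Sigma_{\rm root}}\le1-e^{-|A|/N}+\frac h{\eta L}. \tag{2}$$

*Batch value.* Let $S_1,\dots,S_m$ be the batches of any strategy, and let $A$ be its final friend set. For a root-to-leaf path $P$, put
$$Y_i(P)=|A\cap S_i\cap P|-2q\,|S_i\cap P| .$$
Since $1+(e-1)q\le e^{2q}$, we have $\mathbb E[e^{Y_i(P)}]\le1$ conditionally on the earlier rounds. The set $S_i\cap P$ is either empty or determined by its deepest node, so it takes at most $k_i+1$ values as $P$ varies. Summing over these values and applying Jensen's inequality gives $\mathbb E[\max_PY_i(P)]\le\ln(k_i+1)$.

The batches are disjoint, so $h\le2qL+\sum_i\max_PY_i(P)$. By concavity of the logarithm,
$$\mathbb E[h]\le2qL+m\ln(\bar k+1)\le\bigl(4+\ln(\bar k+1)\bigr)\eta^2L .$$
Finally, $\mathbb E|A|\le qK\le N$. Taking expectations in (2) and using concavity of $1-e^{-t}$ completes the proof. □

## III. An Adaptive and Parallel Strategy

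### A. Algorithm Overview

Before each round, LP-AReST solves the following program for the current $\omega$:
$$\begin{aligned}\Lambda(\omega)=\max\ &\sum_{j\in J}w_jy_j\\ \text{s.t. }\ &0\le y_j\le1,\quad y_j\le\sum_{u\in U}a_{uj}x_u&&(j\in J),\\ &0\le x_u\le r&&(u\in U),\\ &\sum_{u\in U}x_u\le K.\end{aligned}\tag{3}$$
The program always uses the full budget $K$, however much has already been spent. Admissibility ensures that $(k_i/K)x$ has entries at most 1, so it is a fractional batch of distinct users.

**Algorithm 1: LP-AReST**

For $i=1,\dots,m$:

1. Compute an optimal solution $(x,y)$ of (3).
2. Set $S\leftarrow$ BatchRound$(a,\,(k_i/K)x,\,k_i)$.
3. Send requests to $S$ in parallel, and add the results to $\omega$.

### B. Batch Selection Procedure

BatchRound makes two passes. The first makes the vector integral by replacing users with mixtures of users. The second undoes the mixing without lowering the gain.

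**Algorithm 2: BatchRound$(a,z,k)$**

1. Add $k$ dummy users with $z$-values in $[0,1]$, so that $\sum_uz_u=k$.
2. While two coordinates $z_u,z_v$ lie in $(0,1)$, record the pair and its rows, and replace them by
$$z_u'=\min(1,z_u+z_v),\qquad z_v'=z_u+z_v-z_u',$$
$$a_u'=\alpha a_u+(1-\alpha)a_v,\qquad a_v'=(1-\alpha)a_u+\alpha a_v,$$
where $\alpha=(z_u-z_v')/(z_u'-z_v')$.
3. Set $S\leftarrow\{u:z_u=1\}$.
4. Go through the recorded pairs $(u,v)$ in reverse order. Restore their rows, and let $\tilde S$ be $S$ with the names $u$ and $v$ exchanged. Replace $S$ by $\tilde S$ if $g(\tilde S)>g(S)$ under the restored rows.
5. Return $S$ without its dummies.

## IV. Theoretical Performance Analysis

All our guarantees use one comparison. Stop the algorithm after some number of rounds, with partial realization $\omega$. Run a benchmark strategy $\pi^*$ from the beginning on the same realization.

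Call a request of $\pi^*$ *new* if it is the $l$-th request of $\pi^*$ to some $u\in U$ and $l>n_u$. Let $T_i$ be the set of users who receive a new request in round $i$ of $\pi^*$. Define
$$y_j^*=\Pr[\pi^*\text{ collects }j\mid\omega],\qquad R(\omega)=\sum_{j\in J}w_jy_j^* .$$

**Lemma 1.** *For every $j\in J$ and $Q\subseteq U$,*
$$y_j^*\le\sum_i\mathbb E[1-\rho_j(T_i)\mid\omega],\tag{4}$$
$$R(\omega)\le g(Q)+\sum_i\mathbb E[g_Q(T_i)\mid\omega].\tag{5}$$

*Proof.* A request that is not new either goes to a friend in $\omega$, who does not hold $j$, or repeats an attempt that $\omega$ records as rejected. So only new requests can collect $j$.

Condition on $\omega$ and on a history of the first $i-1$ rounds of $\pi^*$ in which $j$ was not collected. This determines $T_i$. It fixes exactly the answers and edges seen by at least one of the two runs, and all others keep their product distribution.

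The answers to the new requests of round $i$ are unseen. If $j$ is the contact token of $v$, the edges $(u,v)$ with $u\in T_i$ are also unseen, because neither endpoint has accepted in either run. Thus round $i$ collects $j$ with probability
$$1-\prod_{u\in T_i}\bigl(1-q_{l_u}(u)\,b_{uj}\bigr),$$
where $l_u>n_u$ is the attempt number. Since $q_l(u)$ is non-increasing in $l$, this is at most $1-\rho_j(T_i)$. Summing over the round in which $j$ is first collected proves (4).

As $y_j^*\le1$, we have $y_j^*\le1-\rho_j(Q)+\rho_j(Q)\,y_j^*$. Apply (4) to the last term, multiply by $w_j$, and sum over $j$ to get (5). □

**Lemma 2.** *Suppose that in round $i$ a strategy $\pi$ always sends a batch $S$ with $g(S)\ge\gamma_iR(\omega)$, where $\gamma_i\in[0,1]$. Then*
$$f(\pi)\ge\Bigl(1-\prod_{i=1}^m(1-\gamma_i)\Bigr)f(\pi^*).$$

*Proof.* Every token collected by $\pi^*$ is either collected in $\omega$ or lies in $J$. Hence $\mathbb E[W(\omega)+R(\omega)]\ge f(\pi^*)$. Let $W_i$ be the expected weight after $i$ rounds of $\pi$. Then $W_i-W_{i-1}\ge\gamma_i(f(\pi^*)-W_{i-1})$, that is,
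$$f(\pi^*)-W_i\le(1-\gamma_i)\bigl(f(\pi^*)-W_{i-1}\bigr).$$
Iterate from $W_0=0$. □

In Sections IV-A and IV-B, $\pi^*$ is an optimal sequential strategy. We let $x_u^*$ be the expected number of its new requests to $u$, given $\omega$.

### A. Analysis of LP-AReST

**Lemma 3.** *The pair $(x^*,y^*)$ is feasible for (3). Hence $\Lambda(\omega)\ge R(\omega)$.*

*Proof.* In every realization $\pi^*$ sends at most $K$ requests, and at most $r$ to each user. This gives the constraints on $x^*$. Each $T_i$ has at most one member, so (4) reads $y_j^*\le\sum_ua_{uj}x_u^*$. □

**Lemma 4.** *Let $z\in[0,1]^U$ be rational with $\sum_uz_u\le k$. In polynomial time, BatchRound returns a set $S$ with $|S|\le k$ and*
$$g(S)\ge\sum_{j\in J}w_j\Bigl[1-\Bigl(1-\frac1k\sum_ua_{uj}z_u\Bigr)^k\Bigr].\tag{6}$$

*Proof.* In a mixing step we have $z_v'<z_u<z_u'$, so $\alpha\in(0,1)$ and the rows stay in $[0,1]^J$. Moreover,
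$$z_u=\alpha z_u'+(1-\alpha)z_v',\qquad z_v=(1-\alpha)z_u'+\alpha z_v' .$$
It follows that the step preserves both $\sum_uz_u$ and $\sum_uz_ua_u$.

Each step reduces the number of fractional coordinates. That number is never exactly one, since the sum is the integer $k$. So the set in line 3 has $k$ members, and their mixed rows add up to the original vector $\sum_uz_ua_u$. By the AM–GM inequality, this set satisfies (6) when its gain is computed from the mixed rows.

It remains to show that undoing a step does not lower the gain. Let $g'$ and $g$ be the gain functions after and before that mixing step. There are three cases.

1. If $S$ contains neither $u$ nor $v$, then $g'(S)=g(S)$.
2. If $S$ contains exactly one of them, then $g'(S)=\alpha g(S)+(1-\alpha)g(\tilde S)$, because the gain is affine in each row.
3. If $S$ contains both, then $g'(S)\le g(S)$, because
$$(1-a_{uj}')(1-a_{vj}')-(1-a_{uj})(1-a_{vj})=\alpha(1-\alpha)(a_{uj}-a_{vj})^2\ge0 .$$

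In every case $\max(g(S),g(\tilde S))\ge g'(S)$, which proves (6).

There are at most $|U|+k$ steps. All $z$-values keep a common denominator $D$, and each step multiplies a common denominator of the rows by at most $D$. So all numbers have polynomial length. □

**Theorem 2.** *In the model of Section II, with unit costs and an admissible schedule, LP-AReST is deterministic, runs in time polynomial in $K$ and the input size, and has expected benefit at least*
$$\bigl(1-(1-1/K)^K\bigr)\,OPT_S\ \ge\ (1-1/e)\,OPT_M .$$

*Proof.* Consider a round of size $k$. The vector $z=(k/K)x$ satisfies $z_u\le rk/K\le1$ and $\sum_uz_u\le k$, so Lemma 4 applies.

The function $\psi(t)=1-(1-t/K)^k$ is increasing and concave on $[0,K]$, and $\psi(0)=0$. Therefore
$$g(S)\ge\sum_jw_j\,\psi\Bigl(\sum_ua_{uj}x_u\Bigr)\ge\sum_jw_j\,\psi(y_j)\ge\psi(1)\,\Lambda(\omega)\ge\psi(1)\,R(\omega),$$
where the last step is Lemma 3. Now apply Lemma 2 with $1-\gamma_i=(1-1/K)^{k_i}$. These factors multiply to $(1-1/K)^K$. □

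**Remark.** With retries, observing the answers is necessary for this ratio. Take $n$ targets of weight 1. Give each two private neighbors, each with an edge of probability $1/2$ to it. Every attempt on a neighbor succeeds with probability $1/100$. Let $K=150n$, use any fixed batch size dividing $K$, and let $r=m$.

A sequential strategy can ask one neighbor until it accepts, and then do the same with the other if the first edge is absent. This takes 150 requests per target on average and succeeds with probability $3/4$. By the law of large numbers, $OPT_S\ge(3/4-o(1))n$.

Now suppose the numbers of attempts are fixed in advance. A target whose neighbors are allotted $s$ and $t$ attempts is missed with probability $(1+0.99^s)(1+0.99^t)/4$. This function is convex and symmetric, so allotting 75 attempts everywhere is optimal. The benefit is then below $0.46n$, which is less than $0.614\,OPT_S$ for large $n$.

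### B. Analysis of P$_M$-AReST

P$_M$-AReST builds each batch by repeatedly adding a user of largest marginal gain under $g$ [1, Lemma 1].

**Lemma 5.** *Let $rk\le K$ and $\tau=k/K$. The greedy batch of size $k$ gains at least $\frac{\tau}{1+\tau}R(\omega)$.*

*Proof.* Let $u_1,\dots,u_k$ be the chosen users, padded with dummies if necessary. Let $\delta_1\ge\dots\ge\delta_k$ be their marginal gains, and put $g_t=\delta_1+\dots+\delta_t$.

Fix $0\le t<k$ and let $Q=\{u_1,\dots,u_t\}$. For $u\notin Q$, the greedy rule gives $g_Q(\{u\})\le\delta_{t+1}$. For $s\le t$ we have $g_Q(\{u_s\})\le\delta_s$, since $\rho_j(Q)\le\rho_j(\{u_1,\dots,u_{s-1}\})$. By (5) and Lemma 3,
$$\begin{aligned}R(\omega)&\le g_t+\sum_ux_u^*\,g_Q(\{u\})\\&\le g_t+K\delta_{t+1}+r\sum_{s\le t}(\delta_s-\delta_{t+1})\\&=(1+r)g_t+(K-rt)\delta_{t+1}.\end{aligned}\tag{7}$$
Take $t=k-1$ and use $\delta_k\le g_k/k$. This gives
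$$R(\omega)\le(1+r)g_k+(K-rk)\delta_k\le(1+K/k)\,g_k .\qquad\square$$

**Lemma 6.** *If $r=1$, the same batch gains at least $(\tau-\tau^2/2)R(\omega)$.*

*Proof.* Put $D_t=R(\omega)-2g_t$. By (7), $\delta_{t+1}\ge D_t/(K-t)$. If $D_t\le0$, then $D_{t+1}\le0$. Otherwise,
$$D_{t+1}\le\Bigl(1-\frac2{K-t}\Bigr)D_t\le\Bigl(\frac{K-t-1}{K-t}\Bigr)^2D_t .$$
By induction $D_k\le(1-\tau)^2R(\omega)$, which is the claim. □

**Theorem 3.** *With unit costs and an admissible schedule, P$_M$-AReST earns at least $OPT_S/2$. For $m$ equal batches, it earns at least the following fractions.*

| | *of $OPT_S$* | *of $OPT_M$, for every $m$* |
|---|---|---|
| $r=1$ | $1-\left(1-\frac1m+\frac1{2m^2}\right)^m$ | $39/64>0.609$ |
| $r\le m$ | $1-\left(1+\frac1m\right)^{-m}$ | $5/9>0.555$ |

*Proof.* Lemmas 2 and 5 give the ratio $1-\prod_i(1+k_i/K)^{-1}$. It is at least $1/2$, because $\prod_i(1+k_i/K)\ge2$. The $OPT_S$ column follows from Lemmas 2, 5 and 6 with $\tau=1/m$.

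Let $m\ge2$. Then $(1+1/m)^m\ge9/4$, which gives $5/9$. Next, let $\varphi(\tau)=\ln(1-\tau+\tau^2/2)$. We have $\varphi(0)=0$ and
$$\varphi''(\tau)=\frac{\tau-\tau^2/2}{(1-\tau+\tau^2/2)^2}\ge0\quad\text{on }[0,1].$$
Hence $m\varphi(1/m)\le2\varphi(1/2)=\ln(25/64)$, which gives $39/64$.

If $m=1$, then $OPT_M=\max_{|S|\le K}g(S)$. Greedy is a $(1-1/e)$-approximation for a monotone submodular function under a cardinality constraint [13], and $1-1/e$ exceeds both constants. □

The constant $39/64$ is within $0.023$ of the true ratio, as we show next. The construction inserts an adaptive component into the classical tight example for greedy [13].

**Theorem 4.** *There is an instance with unit costs, $r=1$ and two equal batches on which P$_M$-AReST earns less than $0.632\,OPT_M$, and hence less than $(1-1/e)\,OPT_M$.*

*Proof.* Let $k$ be a large multiple of 4000, and let $K=2k$. Put $\theta=1-1/K$ and $\sigma=1-1/(1.95k)$. All users other than targets accept with certainty.

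There are $K$ *slots*: $0.05k$ probe slots, $0.95k$ plain slots and $k$ repair slots. A probe or plain slot contains one user.

There are also $k$ *blocks*, each made of $10N$ equal targets of total weight $1/2$. The blocks are divided among the probes, 20 to each. A probe has an edge of probability $1/10$ to every target in its blocks. Repair slot $i$ contains one user for each $9N$-subset of block $i$, and that user covers the subset.

Each slot owns a *column* of further targets, covered by all users in the slot. The column has weight $\theta^{-k}-1$ for a probe slot, $\theta^{-k}$ for a plain slot, and $\theta^{-k}-0.45$ for a repair slot. So every slot user starts with marginal gain $\theta^{-k}$.

Finally, three groups of *decoy* users cover pairwise disjoint parts of the columns.

1. For $1\le t\le k$, a decoy covers weight $\theta^{t-1-k}/K$ of every column.
2. Each of $0.04275k$ decoys covers weight $1/(0.95k)$ of every plain column.
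3. For $1\le t\le0.90725k$, a decoy covers weight $0.955\,\sigma^{t-1}/(1.95k)$ of every plain and repair column.

From each column they meet, the three groups use weight $\theta^{-k}-1$, exactly $0.045$, and less than $0.47$, respectively. So these parts fit.

*The optimum.* Ask the probe and plain users first. Then choose, in each repair slot, the user who covers the most targets that the probes missed. By the law of large numbers, as $N\to\infty$ the expected benefit tends to the total weight, which is $K\theta^{-k}$.

*The greedy run.* Each choice below has maximum marginal gain. Ties can be removed by giving the chosen users private targets of arbitrarily small weights, decreasing in the order of choice.

The first batch is group 1, in order. Before its $t$-th decoy, that decoy and every slot user have marginal gain $\theta^{t-1-k}$. After the batch, every slot user has marginal gain 1.

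The second batch begins with the probes, each of gain 1. They lower the marginal gain of each repair user to $0.55+0.9\cdot0.45=0.955$. Next comes group 2, again with gain 1 each, which lowers the plain users to $0.955$. Group 3 then fills the batch. Before its $t$-th decoy, that decoy and every remaining slot user have marginal gain $0.955\,\sigma^{t-1}$.

As $k\to\infty$, the greedy benefit divided by $k$ tends to
$$2(\sqrt e-1)+0.09275+1.95\cdot0.955\,\bigl(1-e^{-0.90725/1.95}\bigr)<2.0831 .$$
The total weight divided by $k$ tends to $2\sqrt e>3.2974$. The quotient is below $0.6318$, so it suffices to take $k$ large and then $N$ large. □

### C. Generalization

**Cost Function.** Now let a request to $u$ cost $c(u)>0$. We measure the size of a batch by its cost, so each of the $m$ batches may cost at most $k$. Here $OPT_M$ is the optimum under this rule, and $\pi^*$ attains it. We combine (5) with partial enumeration in the style of [14].

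**Lemma 7.** *Fix $\epsilon\in(0,1/4]$. In polynomial time one can find $S\subseteq U$ with $c(S)\le k$ and*
$$g(S)\ge\frac{R(\omega)}{(1+4\epsilon)(m+1)} .$$

*Proof.* Call $u$ *cheap* if $c(u)\le\epsilon^2k$. Add dummies of cost $\epsilon^2k$ until the cheap users cost more than $k$ in total. Select cheap users greedily by marginal gain per unit cost, and stop at the first choice that does not fit in the budget $k$.

Let $Q=\{u_1,u_2,\dots\}$ be the selected set, with marginal gains $\delta_s$. Let $\mu$ be the density of the choice that did not fit. The densities $\delta_s/c(u_s)$ are non-increasing and at least $\mu$. Since $c(Q)>(1-\epsilon^2)k$, we get $\mu\le2g(Q)/k$. Also $g_Q(\{u_s\})\le\delta_s$, and $g_Q(\{u\})\le\mu c(u)$ for every cheap $u\notin Q$.

Call $u_s$ *heavy* if $\delta_s>\epsilon g(Q)$, and *light* otherwise. At most $1/\epsilon$ users are heavy, so the light users cost more than $(1-2\epsilon)k$ in total.

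Enumerate all sets $H$ that consist of heavy users and non-cheap users and satisfy $c(H)\le k$. Each has at most $\epsilon^{-1}+\epsilon^{-2}$ members. Let $P_H$ be the longest prefix of the light users with cost at most $k-c(H)$. Let $S$ be the best of $Q$ and all the sets $H\cup P_H$.

Consider any $T\subseteq U$ with $c(T)\le k$, and let $H$ be the set of its heavy and non-cheap members. By subadditivity,
$$g_Q(T)\le g_Q(H\setminus Q)+\sum_{u_s\in H}\delta_s+\sum_{u\in T\setminus H}g_Q(\{u\}).$$
The last sum is at most the value of a fractional knapsack of capacity $k-c(H)$, in which light users have profit $\delta_s$ and cheap users outside $Q$ have density $\mu$. That knapsack first takes $P_H$. It then takes either part of one more light user or, if none is left, at most $2\epsilon k$ cost at density $\mu$. Its value is therefore at most $\sum_{u_s\in P_H}\delta_s+4\epsilon g(Q)$.

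On the other hand, build $H\cup P_H$ by adding its members from $Q$ in greedy order, and then $H\setminus Q$. Submodularity gives
$$g(H\cup P_H)\ge\sum_{u_s\in H\cup P_H}\delta_s+g_Q(H\setminus Q).$$
Hence $g_Q(T)\le(1+4\epsilon)g(S)$. Applying this to each $T_i$ in (5) yields $R(\omega)\le g(S)+m(1+4\epsilon)g(S)$. □

**Theorem 5.** *Consider the model of Section II with arbitrary positive costs, any retry limit, and $m$ batches of equal cost budget. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm earns at least*
$$\bigl(\max\{5/9,\ 1-(1+1/m)^{-m}\}-\epsilon\bigr)\,OPT_M .$$

*Proof.* Use Lemma 7 in every round. By Lemma 2 and the concavity of $\gamma\mapsto1-(1-\gamma)^m$, the ratio is at least
$$\frac{1-(1+1/m)^{-m}}{1+4\epsilon}.$$
The numerator is at least $5/9$ for $m\ge2$, so the claim follows after rescaling $\epsilon$. For $m=1$, use Sviridenko's deterministic $(1-1/e)$-approximation for a monotone submodular function under a knapsack constraint [14]. □

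## V. Conclusion

For unit costs, independent responses with non-increasing acceptance probabilities, and admissible schedules, the approximation threshold of Max-Crawling is $1-1/e$ unless $P=NP$. LP-AReST attains it deterministically, with retries, and against the sequential optimum. P$_M$-AReST comes much closer to this threshold than was known, but does not reach it. We have not determined its exact ratio. It also remains open whether $1-1/e-\epsilon$ is attainable with arbitrary costs and a small number of batches, or against $OPT_M$ for schedules that are not admissible.
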